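# Stochastic Reweighted Annealing: Near-Optimal Integration of Large Log-Concave Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling is the usual way to make Bayesian computation affordable on large datasets, but its guarantees typically depend on smoothness and conditioning. Methods for general log-concave distributions avoid this dependence, but read all the data at every step. We study the density proportional to $\exp(-\sum_{i=1}^n f_i)$ on the unit ball of $\mathbb R^d$. The $f_i$ are convex, $G$-Lipschitz on the ball of radius two, and accessed one at a time through their values and subgradients.

We give an importance-sampling algorithm that estimates the log normalizing constant to within $\varepsilon$ using $\tilde O(nd/\varepsilon^2+\mathrm{poly}(d/\varepsilon))$ oracle calls. It also draws a sample to within total variation $\varepsilon$ using $\tilde O(nd+\mathrm{poly}(d/\varepsilon))$ calls. No warm start is needed, and $G$ enters only through logarithms. We then prove that every randomized algorithm needs $\tilde\Omega(nd/\varepsilon^2)$ calls for the normalizing constant, provided $n,G\ge(d/\varepsilon)^{10}$ and $e^{-cd}\le\varepsilon\le c$ for an absolute constant $c$. In this range, the complexity of integration is therefore determined up to logarithms once $n$ dominates the additive polynomial. We do not prove that the sampling bound is optimal.

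## 1 Introduction

Let $B$ be the unit ball of $\mathbb R^d$. We consider the distribution and normalizing constant

$$
\pi(dx)=\frac1Z\,e^{-F(x)}1_B(x)\,dx,\qquad Z=\int_B e^{-F},\qquad F=\sum_{i=1}^n f_i. \tag{1}
$$

In Bayesian inference, $f_i$ is the negative log-likelihood of one observation, $\pi$ is the posterior, and $Z$ gives the evidence. We use two assumptions.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex.

**Assumption 2.** Each $f_i$ is $G$-Lipschitz on $2B$, for a known $G\ge1$.

As in Agarwal & Bottou (2015), an oracle call at $(i,x)$ returns $f_i(x)$ and a subgradient of $f_i$ at $x$. The cost of an algorithm is its number of calls, and $n$ calls form a *pass*.

Our bounds are polylogarithmic in $G$, so the restriction to a ball is mild. Suppose, for example, that $F$ is $\mu$-strongly convex and each $f_i$ is convex and $L$-smooth. All but a fraction $\varepsilon$ of the mass of $e^{-F}$ then lies within distance $R=\|\nabla F(0)\|/\mu+(\sqrt d+\sqrt{2\log(1/\varepsilon)})/\sqrt\mu$ of the origin. Rescaling gives (1) with $G=1+R\max_i\|\nabla f_i(0)\|+2LR^2$.

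One can treat $F$ as a single function and apply a general method for log-concave distributions (Dyer et al., 1991; Lovász & Vempala, 2007). Each evaluation then costs a pass. The algorithm of Kook & Vempala (2025), for instance, takes $\tilde O(d^{3.5}+d^3/\varepsilon^2)$ passes to estimate $Z$. Faster methods exist for well-conditioned smooth potentials (Ge et al., 2020; OpenAI, 2026), but their guarantees rely on that conditioning.

Alternatively, one can subsample the components (Welling & Teh, 2011; Bardenet et al., 2017). For smooth problems with condition number $\kappa$, variance reduction gives samplers of cost $\tilde O(n+\kappa\sqrt{nd})$ (Lee et al., 2021; Chen et al., 2026). Such bounds give nothing for nonsmooth losses, and they deteriorate when a few observations are much more influential than the rest.

Unequal influence is what importance sampling is meant to handle. El Hanchi & Stephens (2020) learn sampling probabilities online, for both optimization and sampling. Their SRG algorithm (El Hanchi & Stephens, 2021) keeps one score per component, bounds the probabilities from below, and provably improves the noise term of SGD. Its rate still depends on $\kappa$. Adaptive choices of components are known to remove conditioning in some structured optimization problems, such as sums of norms (Jambulapati et al., 2023) and sums of functions of few coordinates (Dong et al., 2022).

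This leaves two questions. *Can adaptive reweighting reduce the number of passes needed for an arbitrary log-concave finite sum? And how many passes are necessary?*

**Contributions.**

- We propose stochastic reweighted annealing (SRA), a Markov chain method that draws a new importance sample of the components at every step.
- Under Assumptions 1 and 2, SRA estimates $\log Z$ to within $\varepsilon$ in $\tilde O(d/\varepsilon^2)$ passes and samples from $\pi$ to within $\varepsilon$ in $\tilde O(d)$ passes. In both cases it makes $\mathrm{poly}(d,1/\varepsilon,\log nG)$ further calls.
- For $n,G\ge(d/\varepsilon)^{10}$ and $e^{-cd}\le\varepsilon\le c$, we show that estimating $\log Z$ requires $\Omega(d/(\varepsilon^2\log(d/\varepsilon)))$ passes. Ge et al. (2020) prove a bound of similar size on the number of *calls* to a single function. Ours is larger by a factor $n$, and holds however the components are selected.

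The additive polynomial has high degree. Our results concern oracle complexity when $n$ is much larger than $d$, and we make no claim about practical speed.

Several ingredients come from earlier work.

- The underlying chain is the log-Laplace proximal sampler of Gopi et al. (2023), whose mixing under a Poincaré inequality is studied by Gu et al. (2026). We apply it to the conjugate prior (Diaconis & Ylvisaker, 1979) of the exponential family that defines the entropic barrier (Bubeck & Eldan, 2015).
- Annealing the weight of a barrier follows Lee & Vempala (2018), and the estimator is path sampling (Gelman & Meng, 1998).
- The pilot subset follows Clarkson (1995). Scoring components at random points follows Jambulapati et al. (2023).
- The lower bound hides components behind a wall, an idea of Bubeck et al. (2019).

The main new step is Proposition 2. It shows that a few passes locate everything that can affect one step of this chain.

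## 2 Algorithm

Fix $\varepsilon\in(0,1/2)$. After one pass we may subtract constants and assume $f_i(0)=0$. For a large absolute constant $C_0$, set

$$
M=100ndG/\varepsilon,\quad \ell=\log M,\quad D=d+1,\quad k=\lceil C_0\ell\rceil,\quad N=(k+1)D .
$$

**The pilot subset.** Put each index in a set $S$ independently with probability $\lambda=n^{-1/3}$, and let $F_S=\sum_{i\in S}f_i$. We work with points $w=(x,t)\in\mathbb R^D$, and define

$$
\begin{aligned}
K&=\{\|x\|\le1,\ F_S(x)\le t\le M/2\},\qquad U(x,t)=t+\sum_{i\notin S}f_i(x),\\
K^+&=\{\|x\|\le2,\ F_S(x)-1\le t\le M/2+1\}.
\end{aligned}
$$

Writing $B(c,r)$ for balls in $\mathbb R^D$, Assumption 2 gives

$$
B((0,M/4),1)\subset K,\qquad K+B(0,1/M)\subset\operatorname{int}K^+,\qquad K^+\subset B(0,M), \tag{2}
$$

and $|U|\le M$ on $K$. Integrating $e^{-U}1_K$ over $t$ gives $e^{-F}1_B$ times a factor in $[1-1/M,1]$. It therefore suffices to integrate and sample $e^{-U}$ on $K$.

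**Probes.** For $\theta\in\mathbb R^D$ and $w\in\operatorname{int}K^+$, define the probability densities

$$
\mu_\theta(z)=e^{\langle\theta,z\rangle-\Lambda(\theta)}1_{K^+}(z),\qquad
q_w(\theta)=e^{-V_w(\theta)-\psi(w)},
$$

where $V_w(\theta)=k(\Lambda(\theta)-\langle\theta,w\rangle)$, and $\Lambda$ and $\psi$ are the log-normalizers. The function $V_w$ is convex and grows linearly. Hence $\psi$ is finite and smooth, with

$$
\nabla\psi(w)=\mathbb E_{q_w}[k\theta],\qquad \nabla^2\psi(w)=\operatorname{Cov}_{q_w}(k\theta)\succ0 .
$$

A *probe at $w$* is obtained by drawing $\theta\sim q_w$ and then $z\sim\mu_\theta$. We write $\rho_w$ for the law of $z$. All of these objects depend only on the components in $S$.

**The exact chain.** For $\alpha,\beta\ge0$, let $\pi_{\alpha,\beta}\propto e^{-\alpha\psi-\beta U}1_K$. One exact step from $w$ draws $\theta_0\sim q_w$, and then draws the next point from

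$$
\varpi(v)\propto\exp\big(-(1+\alpha)\psi(v)-\beta U(v)+k\langle\theta_0,v\rangle\big)1_K(v). \tag{3}
$$

This is the Gibbs sampler for the joint density $\pi_{\alpha,\beta}(w)q_w(\theta_0)$. We call its kernel $P_{\alpha,\beta}$. Its rate of convergence will be governed by

$$
\hat\alpha=\frac13\Big(\alpha+\frac1{3N\ell}\Big).
$$

**Reweighting.** Sampling from (3) directly would take many passes. We instead linearize the components and importance-sample the remainders. The parameters $\tau$ and $m$ are specified in Section 4.

> **Algorithm 1: Reweighted step**
>
> **Input:** $w\in K$ and parameters $(\alpha,\beta)$.
> 1. Draw independent probes $(\theta_r,z_r)_{r=0}^k$ at $w$. Let $y_r$ be the first $d$ coordinates of $z_r$.
> 2. Query every component at $y_0,\dots,y_k$. With $g_i$ the subgradient at $y_0$, set
> $$h_i(x)=f_i(x)-f_i(y_0)-\langle g_i,x-y_0\rangle,$$
> $$s_i=\max_{1\le r\le k}h_i(y_r),\qquad p_i=\min\{1,\ 1/n+\beta s_i/\tau\}.$$
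> 3. Draw independent $\xi_i\sim\mathrm{Bernoulli}(p_i)$. Abort if $\sum_i\xi_i>m$.
> 4. Sample from (3), with $U$ replaced by $\tilde U=U+\sum_{i\notin S}(\xi_i/p_i-1)h_i$.

The function $\tilde U$ is a known affine function plus $\sum_{i\notin S}\xi_ih_i/p_i$. It is therefore convex, and one evaluation costs at most $m$ calls.

**Annealing.** Given an integer $J\ge Nk$, let $(\alpha_j,\beta_j)_{j=0}^T$ be the following sequence. It starts at $(1,0)$. The first stage runs through $(1,(1+1/J)^{-r})$ for $r=\lceil4J\ell\rceil,\dots,0$. The second stage runs through $(r/J,1)$ for $r=J-1,\dots,0$. Put

$$
W_j=\alpha_j\psi+\beta_jU,\qquad A_j=\log\int_Ke^{-W_j},\qquad \pi_j=\pi_{\alpha_j,\beta_j},\qquad\Delta_j=W_j-W_{j+1}.
$$

> **Algorithm 2: SRA**
> 1. Draw $S$. Abort if $|S|>100n^{2/3}/\varepsilon$.
> 2. Compute $A_0$ and draw $w_0\sim\pi_0$. This uses only the components in $S$.
> 3. For $j=1,\dots,T$, obtain $w_j$ from $w_{j-1}$ by $\lceil k/\hat\alpha_j\rceil$ reweighted steps with parameters $(\alpha_j,\beta_j)$.
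> 4. Return $\hat A=A_0+\sum_{j<T}\Delta_j(w_j)$ and the first $d$ coordinates of $w_T$.

An aborted run returns an arbitrary answer.

## 3 Implementation

The algorithm uses $\Lambda$ and $\psi$, which are integrals and can only be approximated. This section shows that the approximations need no further passes.

**Lemma 1.** *Let $\mathcal C\subset\mathbb R^D$ be a convex body with a membership oracle and known balls $B(c,1/M')\subset\mathcal C\subset B(c,M')$, where $M'\ge2$. Let $W$ be convex and continuous on $\mathcal C$, with oscillation at most $M'$. For each $\eta\in(0,1)$ there is $P\le\mathrm{poly}(D,\log M',1/\eta)$ such that $P$ membership tests and $P$ evaluations of $W$ suffice to:*

- *sample from the density proportional to $e^{-W}1_{\mathcal C}$ to within total variation $\eta$;*
- *estimate $\log\int_{\mathcal C}e^{-W}$ to within $\eta$, with probability $1-\eta$.*

*Each evaluation need only be accurate to $P^{-2}$, with probability $1-P^{-2}$.*

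*Proof.* This is the usual annealing argument, which we recall to check that it tolerates errors. First suppose that evaluations are exact. For the analysis, normalize $\min W=0$.

Let $Z(b)=\int_{\mathcal C}e^{-bW}$, and let $\nu_b$ be the corresponding density. Start with $b=0$, move to some $b\in[1/(2M'),1/M']$, and multiply by $1+1/D$ until reaching $1$. Contracting $\mathcal C$ towards a minimizer shows that $Z(b')\ge(b/b')^DZ(b)$ for $b'\ge b>0$. For consecutive values $b<b'$, it follows that

$$
\nu_{b'}\le e\,\nu_b,\qquad \int\nu_b^2/\nu_{b'}\le4 .
$$

By the second bound, $\nu_b$ is within any distance $\eta'$ of an $O(1/\eta')$-warm start for $\nu_{b'}$. By the first, their covariances agree up to absolute constant factors. For the lower comparison, use that a one-dimensional log-concave density of variance $\sigma^2$ is at most $1/\sigma$, and that a density bounded by $a$ has variance at least $1/(12a^2)$.

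Fact 5 in Appendix A gives samples from $\nu_0$ and an estimate of $Z(0)$. Inductively, the empirical covariance of polynomially many samples from $\nu_b$ puts $\nu_{b'}$ in near-isotropic position. Fresh chains, run through all stages so far with the Metropolis ball walk, then sample $\nu_{b'}$. We estimate $Z(b')/Z(b)$ by averaging $e^{-(b'-b)W}$ under $\nu_b$, and this variable is at most $e$ times its mean. The total cost is polynomial.

Values of $W$ enter only through acceptance probabilities and these averages. An error $\delta$ changes an acceptance probability by at most $2\delta$, and an average by a factor of at most $e^{\delta}$. Coupling with the exact run proves the claim once $P$ is large enough. ∎

**Proposition 1.** *Each of the following can be done to accuracy $\eta$, in the sense of Lemma 1, with $(|S|+m)\,\mathrm{poly}(d,\ell,1/\eta)$ oracle calls: drawing a probe at $w\in K$, evaluating $\psi$ on $K$, line 4 of Algorithm 1, and line 2 of Algorithm 2.*

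*Proof.* A membership test for $K$ or $K^+$ costs $|S|$ calls. Apply Jensen's inequality on the ball of radius $1/(2M)$ centered at $w+\theta/(2M\|\theta\|)$. Together with (2), this gives

$$
k\Big(\frac{\|\theta\|}{2M}-3D\ell\Big)\le V_w(\theta)-V_w(0)\le2kM\|\theta\| .
$$

So for any tolerance $\eta'$, we may restrict $\theta$ to a ball of radius $\mathrm{poly}(M,1/\eta')$.

We now use Lemma 1 at three nested levels. On $K^+$ it samples $\mu_\theta$ and evaluates $\Lambda$. On the ball of values of $\theta$ it samples $q_w$ and evaluates $\psi$. On $K$ it performs the two remaining operations. All oscillations are polynomial in $M$ and $1/\eta$, by Lemma 2(b) below and because $1/p_i\le n$. A composition of three polynomial bounds is polynomial. ∎

## 4 Convergence analysis

### 4.1 Bounding what the probes miss

A component may be almost linear at every probe and still be large on a set of small probability. There can be $n$ such components, so their joint effect need not be small. The next proposition rules this out for one step of our chain. It turns a constant-probability statement about probes into an exponentially strong statement about (3).

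**Proposition 2.** *Let $\mathcal C\subset\mathbb R^D$ be closed and convex, and let $\mathcal A=\{v\in K:\rho_v(\mathcal C)\ge0.99\}$. For every probability density $\varpi\propto e^{-\psi-W}1_K$ with $W$ convex,*

$$
\varpi(\mathcal A)\,\varpi(\mathcal C^c)\le9e^{-k/40}.
$$

*Proof.* Fix $a\in\mathcal A$ and $b\in K\setminus\mathcal C$. We show that the event $E=\{\theta:\mu_\theta(\mathcal C)<3/4\}$ distinguishes $q_a$ from $q_b$.

*The event is unlikely under $q_a$.* By Markov's inequality, $E'=\{\theta:\mu_\theta(\mathcal C)\ge0.98\}$ has $q_a(E')\ge1/2$. For $\theta\in E$ and $\theta'\in E'$,

$$
\frac{\Lambda(\theta)+\Lambda(\theta')}2-\Lambda\Big(\frac{\theta+\theta'}2\Big)
=-\log\int\sqrt{\mu_\theta\mu_{\theta'}}\ \ge\ \frac12\mathrm{TV}(\mu_\theta,\mu_{\theta'})^2\ \ge\ \frac{0.23^2}2 .
$$

Fact 1 applied to $V_a$ gives $q_a(E)\le2e^{-k/20}$.

*The event is likely under $q_b$.* Choose $u\ne0$ with $\langle u,z-b\rangle<0$ for all $z\in\mathcal C$. On any line parallel to $u$, let $\theta^*$ minimize $V_b$. Then $\langle u,\mathbb E_{\mu_{\theta^*}}z-b\rangle=0$, so $\mu_{\theta^*}(\mathcal C)\le1-1/e$ by Fact 2. The same identity gives, for $\theta$ on this line,

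$$
V_b(\theta)-V_b(\theta^*)=k\,\mathrm{KL}(\mu_{\theta^*}\|\mu_\theta).
$$

If $\theta\notin E$, Pinsker's inequality makes this at least $2k(1/e-1/4)^2\ge k/40$.

Under a one-dimensional density proportional to $e^{-V}$ with $V$ convex, the event $V-\min V\ge s$ has probability at most $e^{-s}$. Indeed, put the minimizer at $0$. If $V(y_s)=V(0)+s$ with $y_s>0$, then $V(y_s+y)\ge V(y)+s$ for $y\ge0$, and the other half-line is treated in the same way. Integrating over the parallel lines gives $q_b(E^c)\le e^{-k/40}$.

*Conclusion.* By Cauchy–Schwarz on $E$ and on $E^c$,

$$
\exp\Big(\psi\big(\tfrac{a+b}2\big)-\tfrac{\psi(a)+\psi(b)}2\Big)=\int\sqrt{q_aq_b}\le\sqrt{q_a(E)}+\sqrt{q_b(E^c)}\le3e^{-k/80}.
$$

Since $W$ is convex, Fact 1 applied to $\psi+W$ finishes the proof. ∎

### 4.2 Useful lemmas

The remaining proofs are in Appendix B. The first lemma says that probes are centered and that $\psi$ behaves like a barrier with parameter $N$.

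**Lemma 2.** *(a) A probe $(\theta,z)$ at $w$ satisfies $\mathbb Ez=w$ and $\mathbb E\langle\theta,z-w\rangle=D/k$.*

*(b) We have $\nabla\psi\nabla\psi^\top\preceq N\nabla^2\psi$. For $w,v\in K$, we have $\langle\nabla\psi(w),v-w\rangle\le N$ and $|\psi(w)-\psi(v)|\le3N\ell$.*

The second controls the exact chain and the annealing path.

**Lemma 3.** *For all $\alpha,\beta\ge0$, the operator $P_{\alpha,\beta}$ has norm at most $1/(1+\hat\alpha)$ on mean-zero functions in $L^2(\pi_{\alpha,\beta})$. Moreover,*

$$
\operatorname{Var}_{\pi_{\alpha,\beta}}(\psi)\le N/\hat\alpha,\qquad \operatorname{Var}_{\pi_{1,\beta}}(\beta U)\le4N .
$$

The third shows that a reweighted step simulates an exact one. Let $\tilde P_{\alpha,\beta}$ be the kernel of Algorithm 1, with aborting treated as a separate state.

**Lemma 4.** *Let $\zeta\in(0,1/10]$ satisfy $k\ge300\log(n/\zeta)$, and set*

$$
\Gamma=30kDN\ell/\zeta^2,\qquad\tau=\lambda\zeta^4/\Gamma,\qquad m=\Gamma/(\lambda\tau)=n^{2/3}\Gamma^2/\zeta^4 .
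$$

*For fixed $\alpha\in[0,1]$ and $\beta\in(0,1]$,*

$$
\mathbb E_S\int\mathrm{TV}\big(\tilde P_{\alpha,\beta}(w,\cdot),P_{\alpha,\beta}(w,\cdot)\big)\,\pi_{\alpha,\beta}(dw)\le10\zeta .
$$

### 4.3 Main results

Let $T^\star=\sum_{j=1}^T\lceil k/\hat\alpha_j\rceil$ be the total number of steps. We run SRA with the parameters of Lemma 4 for $\zeta=(\varepsilon/(100T^\star))^2$, implemented as in Section 3. Recall that $\ell=\log(100ndG/\varepsilon)$. Below, $C$ is an absolute constant.

**Theorem 1 (integration).** *Suppose that Assumptions 1 and 2 hold and $\varepsilon\in(0,1/2)$. With $J=\lceil Nk/\varepsilon^2\rceil$, SRA satisfies $|\hat A-\log Z|\le\varepsilon$ with probability at least $2/3$. Its number of oracle calls is at most*

$$
C\,\frac{nd\,\ell^5}{\varepsilon^2}+\Big(\frac{d\ell}\varepsilon\Big)^C .
$$

**Theorem 2 (sampling).** *Under the same assumptions, and with $J=Nk$, the point returned by SRA has law within total variation $\varepsilon$ of $\pi$. The number of oracle calls is at most*

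$$
C\,nd\,\ell^5+\Big(\frac{d\ell}\varepsilon\Big)^C .
$$

The linear dependence on $d$ comes from a cancellation in Lemma 3. Estimating the change in the log-normalizer between $\alpha$ and $\alpha/2$ takes about $\alpha d/\varepsilon^2$ samples, and each sample takes about $1/\alpha$ steps. By Lemma 4, each step needs only $O(\ell)$ passes.

## 5 Lower bound

The leading term of Theorem 1 cannot be improved by more than logarithmic factors.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $e^{-cd}\le\varepsilon\le c$ and $n,G\ge(d/\varepsilon)^{10}$. Suppose that a randomized algorithm estimates $\log Z$ to within $\varepsilon$, with probability at least $2/3$, on every instance satisfying Assumptions 1 and 2. Then its worst-case number of oracle calls is at least*

$$
c\,\frac{nd}{\varepsilon^2\log(d/\varepsilon)} .
$$

*This holds even if queries may be made anywhere in $\mathbb R^d$ and every $f_i$ has a Lipschitz gradient.*

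In the hard instance, a great many components each remove a tiny cap from the ball. A typical point lies in about $d/\log(d/\varepsilon)$ caps, and this number must be known to within $O(\varepsilon)$ to determine $\log Z$. A pass reveals only a Poisson-like count with that mean.

**Corollary 1.** *If the conditions of Theorem 3 hold and $n\ge(d\ell/\varepsilon)^C$, then the randomized oracle complexity of estimating $\log Z$ is $nd/\varepsilon^2$, up to a factor polynomial in $\ell$.*

Theorem 3 does not apply to drawing a single sample, and we do not know whether fewer than $d$ passes suffice for that task. The complexity of both tasks for smaller $n$ also remains open.

# Supplementary material

## A Standard results

**Fact 1** (consequence of Prékopa–Leindler). Let $\nu\propto e^{-V}$ be a probability density on a convex set. If $\frac12(V(a)+V(b))-V(\frac{a+b}2)\ge g$ for all $a\in E$ and $b\in E'$, then $\nu(E)\nu(E')\le e^{-2g}$. This follows by applying the Prékopa–Leindler inequality to $1_E\nu$, $1_{E'}\nu$ and $e^{-g}\nu$.

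**Fact 2** (Grünbaum's inequality; see Lovász & Vempala, 2007). A log-concave density gives mass at least $1/e$ to every closed halfspace containing its mean.

**Fact 3** (see Fradelizi et al., 2016). If $\nu\propto e^{-W}$ is log-concave on $\mathbb R^D$, then $\operatorname{Var}_\nu(W)\le D$.

**Fact 4** (Brascamp & Lieb, 1976). Let $\nu\propto e^{-a\psi-W}$ on a convex body, where $a>0$, $W$ is convex, and $\psi$ is smooth with $\nabla^2\psi\succ0$. For smooth $u$,

$$
\operatorname{Var}_\nu(u)\le a^{-1}\,\mathbb E_\nu\langle\nabla u,(\nabla^2\psi)^{-1}\nabla u\rangle .
$$

**Fact 5** (Dyer et al., 1991; Lovász & Vempala, 2007). For a convex body as in Lemma 1, uniform sampling and volume estimation to accuracy $\eta$ take $\mathrm{poly}(D,\log M',1/\eta)$ membership tests. Next, let $\nu$ be log-concave, with covariance eigenvalues between two positive absolute constants. From an *$H$-warm* start, meaning one with density at most $H\nu$, the Metropolis ball walk with a suitable radius reaches total variation $\eta$ in $\mathrm{poly}(D,H,1/\eta)$ steps.

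## B Missing proofs

### B.1 Proof of Lemma 2

Write $V=V_w$. Its gradient and Hessian are bounded and $q_w$ has exponential tails, so we may integrate by parts. This gives $\mathbb E\nabla V=0$ and $\mathbb E\langle\theta,\nabla V\rangle=D$. Part (a) follows because $\nabla V(\theta)=k(\mathbb E_{\mu_\theta}z-w)$.

Let $Y=\langle\theta,\nabla V\rangle$. For smooth $u$ such that $u$ and $\nabla u$ grow polynomially, integration by parts gives $\operatorname{Cov}(u,Y)=\mathbb E\langle\theta,\nabla u\rangle$. Taking $u=Y$ and applying Fact 3 to $\mu_\theta$,

$$
\operatorname{Var}Y=D+k\,\mathbb E\operatorname{Var}_{\mu_\theta}\langle\theta,z\rangle\le N .
$$

Taking $u=\langle b,\theta\rangle$ and using Cauchy–Schwarz gives $\langle b,\mathbb E\theta\rangle^2\le N\operatorname{Var}\langle b,\theta\rangle$. This is the matrix inequality in (b).

That inequality says that $e^{-\psi/N}$ is concave. The tangent plane of this function at $w$ is therefore positive at $v$, which gives $\langle\nabla\psi(w),v-w\rangle\le N$. Finally, by (2), we can write $w=av+(1-a)y$ with $y\in\operatorname{int}K^+$ and $a\ge1/(3M^2)$. Concavity gives $\psi(w)-\psi(v)\le N\log(3M^2)\le3N\ell$. ∎

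### B.2 Proof of Lemma 3

Apply Fact 4 to $\pi_{\alpha+1/(3N\ell),\beta}$. By Lemma 2(b), the ratio of this density to $\pi_{\alpha,\beta}$ varies by a factor of at most $e<3$. Hence, under $\pi_{\alpha,\beta}$,

$$
\hat\alpha\operatorname{Var}(u)\le\mathbb E\langle\nabla u,(\nabla^2\psi)^{-1}\nabla u\rangle. \tag{4}
$$

Let $g(\theta)$ be bounded and let $u(w)=\mathbb E[g\mid w]$. Then $\nabla u=\operatorname{Cov}(g,k\theta\mid w)$. By Cauchy–Schwarz, the integrand in (4) is at most $\operatorname{Var}(g\mid w)$. Therefore

$$
\operatorname{Var}(g)=\operatorname{Var}(u)+\mathbb E\operatorname{Var}(g\mid w)\ge(1+\hat\alpha)\operatorname{Var}(u).
$$

The operator $Q:g\mapsto u$ thus has squared norm at most $1/(1+\hat\alpha)$ on mean-zero functions, and $P_{\alpha,\beta}=QQ^*$.

Taking $u=\psi$ in (4) gives the first variance bound. When $\alpha=1$, Fact 4 gives $\operatorname{Var}(\psi)\le N$ and Fact 3 gives $\operatorname{Var}(\psi+\beta U)\le D$. So $\operatorname{Var}(\beta U)\le2N+2D\le4N$. ∎

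### B.3 Proof of Lemma 4

Draw $S$, then draw $w\sim\pi_{\alpha,\beta}$, and run Algorithm 1. The point $y_0$ has a density, so the subgradients $g_i$ are almost surely unique.

**Step 1: the remainders in $S$ are small.** Let $\sigma(x,t)=t+1-F_S(x)$, which is concave and nonnegative on $K^+$. Integrating by parts in $t$ over $[F_S(x),M/2]$ gives

$$
\mathbb E\big[(t-F_S(x))(\beta+\alpha\,\partial_t\psi(w))\big]\le1 .
$$

Lemma 2(b) with $v=(x,F_S(x))$ gives $(t-F_S(x))\,\partial_t\psi(w)\ge-N$. Using also Lemma 2(a) and Jensen's inequality,

$$
\beta\,\mathbb E\sigma(z_0)\le\beta\,\mathbb E\sigma(w)\le N+2 .
$$

Let $\gamma=\zeta/(2D)$, and let $\mathcal G$ be the event $z_0\in\gamma w+(1-\gamma)K^+$. A change of variables and Lemma 2(a) give

$$
\mathbb P(\mathcal G)=(1-\gamma)^D\,\mathbb Ee^{\gamma\langle\theta_0,w-z_0\rangle}\ge(1-\gamma)^De^{-\gamma D/k}\ge1-\ze ta .
$$

Consider the affine function $a(x,t)=t+1-F_S(y_0)-\sum_{i\in S}\langle g_i,x-y_0\rangle$. On $K^+$ we have $0\le\sum_{i\in S}h_i\le a$. Given $(S,w,z_0)$, the mean of $\sum_{i\in S}h_i(y_1)$ is therefore at most $a(w)$. On $\mathcal G$, we have $\gamma a(w)\le a(z_0)=\sigma(z_0)$. Thus

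$$
\mathbb E\Big[1_{\mathcal G}\,\beta\sum_{i\in S}h_i(y_1)\Big]\le(N+2)/\gamma. \tag{5}
$$

**Step 2: few components are selected.** Put $c_i=\min\{1,\beta h_i(y_1)/\tau\}$ and

$$
X=\frac\lambda2\sum_{i=1}^nc_i-\sum_{i\in S}c_i .
$$

If $(z_0,z_1)$ were independent of $S$, we would have $\mathbb Ee^X\le1$, because $1-e^{-u}\ge u/2$ on $[0,1]$. In particular, $\mathbb Ee^{X_+}\le2$ under the reference law in which $z_0$ and $z_1$ are independent, uniform on $B(0,M)$, and independent of $S$.

To compare with the true law, Jensen's inequality on $B(w,1/M)$ gives

$$
\mathrm{KL}\big(\mu_\theta\,\|\,\mathrm{Unif}\,B(0,M)\big)\le\langle\theta,\mathbb E_{\mu_\theta}z-w\rangle+2D\ell .
$$

By convexity of KL and Lemma 2(a), the true law of $(S,z_0,z_1)$ has divergence at most $2D/k+4D\ell$ from the reference law. The entropy inequality $\mathbb E_PY\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^Y$ now gives $\mathbb EX_+\le7D\ell$.

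The same argument applies to each of $y_1,\dots,y_k$. Combining it with (5),

$$
\mathbb E\Big[1_{\mathcal G}\sum_ip_i\Big]\le1+\frac{2k}\lambda\Big(7D\ell+\frac{N+2}{\gamma\tau}\Big)\le\zeta m .
$$

By Markov's inequality, both $\sum_ip_i\le m$ and $\sum_i\xi_i\le m$ hold, except with probability $3\zeta$.

**Step 3: the scores bound the remainders.** Condition on $(S,\theta_0,z_0)$. This fixes the functions $h_i$, and the conditional law of $w$ is the density $\varpi$ in (3). Set $\eta=\zeta/n$. The condition on $k$ ensures that

$$
0.99^k\le\eta,\qquad 9e^{-k/40}\le\eta^4/100 .
$$

Let $Q_i(v)$ be the smallest number with $\rho_v(h_i\le Q_i(v))\ge0.99$. Then $s_i<Q_i(w)$ has probability at most $0.99^k$. Since $w\sim\varpi$, the event $\varpi\{v:Q_i(v)\le Q_i(w)\}<\eta$ has probability at most $\eta$.

Define

$$
\mathcal C_i=\{(x,t):h_i(x)\le s_i\},\qquad\mathcal A_i=\{v\in K:\rho_v(\mathcal C_i)\ge0.99\},\qquad\mathcal C=\bigcap_i\mathcal C_i .
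$$

Except with probability $2\zeta$, we have $\varpi(\mathcal A_i)\ge\eta$ for every $i$. Proposition 2 then gives

$$
\varpi(\mathcal C^c)\le n\eta^3/100\le\eta/2. \tag{6}
$$

**Step 4: reweighting is accurate on $\mathcal C$.** Condition on everything except the $\xi_i$, and suppose that $\sum_ip_i\le m$. Let $\Xi=\beta(\tilde U-U)$. At a fixed point of $\mathcal C$, this is a sum of independent centered terms. Terms with $p_i=1$ vanish, and the others satisfy $0\le\beta h_i\le\tau p_i$. Each term is therefore bounded by $\tau$, and the total variance is at most $\tau^2m=\zeta^4$.

It follows that $\mathbb Ee^{\pm2\Xi}\le e^{4\zeta^4}$. By Cauchy–Schwarz, $\mathbb E(e^{|\Xi|}-1)\le\mathbb E[|\Xi|e^{|\Xi|}]\le2\zeta^2$. By Fubini's theorem and Markov's inequality, except with probability $2\zeta$,

$$
\int_{\mathcal C}(e^{|\Xi|}-1)\,d\varpi\le\zeta. \tag{7}
$$

**Step 5: reweighting puts little mass outside $\mathcal C$.** Suppose that none of the exceptional events occurs. For $u\in[0,1]$, let $I(u)=\int_{\mathcal C^c}e^{-u\Xi}d\varpi$. By (7), the measure $e^{-u\Xi}\varpi$ has total mass at most $2+I(u)$. By (6), (7) and Cauchy–Schwarz,

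$$
\int_{\mathcal A_i}e^{-u\Xi}d\varpi\ge\frac{\varpi(\mathcal A_i\cap\mathcal C)^2}{\int_{\mathcal C}e^{u\Xi}d\varpi}\ge\frac{\eta^2}8 .
$$

Since $(1-u)U+u\tilde U$ is convex, Proposition 2 applies to the normalization of $e^{-u\Xi}\varpi$. Summing its conclusion over $i$ gives

$$
I(u)\le\frac{8n}{\eta^2}\cdot\frac{\eta^4}{100}\,(2+I(u))^2\le\frac\zeta{12}\,(2+I(u))^2 .
$$

Thus $I(u)\le1$ implies $I(u)\le\zeta$. The function $I$ is continuous and $I(0)<1$, so $I(1)\le\zeta$.

Together with (6) and (7), this yields $\int|e^{-\Xi}-1|\,d\varpi\le3\zeta$. The distribution in line 4 is therefore within total variation $3\zeta$ of $\varpi$. Adding the exceptional probabilities gives $10\zeta$. ∎

### B.4 Proof of Theorems 1 and 2

The quantities $N$, $J$, $T$ and $T^\star$ are bounded by fixed polynomials in $M$ and $k$. Taking $C_0$ large therefore has three effects:

- $\omega=e^{-k/2}$ is smaller than any fixed inverse polynomial in these quantities and $M$;
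- $(\ell+\log J)/k$ is smaller than any fixed constant;
- $k\ge300\log(n/\zeta)$, as Lemma 4 requires.

**The schedule.** Since $J\ge Nk$, we have $\sum_j1/\hat\alpha_j=O(J(\ell+\log J))$. Hence $T^\star=O(J\ell^2)$.

Let $a_j(u)=\log\int_Ke^{-W_j+u\Delta_j}$. Its second derivative is a variance. By Lemma 3, $0\le a_j''\le v_j$ on $[-1,1]$, where

$$
v_j=\begin{cases}M^{-2}&\text{if } j=0,\\ 16N/J^2&\text{if } j>0\text{ and }\beta_{j+1}\ne\beta_j,\\ N/(J^2\hat\alpha_{j+1})&\text{if }\alpha_{j+1}\ne\alpha_j.\end{cases}
$$

The first case uses $\beta_1\le M^{-2}$ and $|U|\le M$. Each $v_j$ is at most $1/2$, and Taylor's formula gives

$$
\operatorname{Var}_{\pi_j}(\Delta_j)\le v_j,\qquad
0\le A_{j+1}-A_j-\mathbb E_{\pi_j}\Delta_j\le v_j,\qquad
\int\frac{\pi_j^2}{\pi_{j+1}}\le e^{v_j}\le2. \tag{8}
$$

Moreover, $\sum_jv_j\le M^{-2}+O(N(\ell+\log J)/J)$. For the value of $J$ in Theorem 1, this is at most $\varepsilon^2/100$.

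**The exact algorithm.** Fix $S$, and first use exact steps. By Lemma 3, block $j$ contracts mean-zero functions in $L^2(\pi_j)$ by a factor of at most $\omega$. Let $e_j$ be the total variation distance between the law of $w_j$ and $\pi_j$, so that $e_0=0$.

Let $Y\in[0,1]$ be a function of $w_0,\dots,w_{j-1}$. The measure $\mathbb E[Y1(w_{j-1}\in\cdot)]$ is the sum of a measure dominated by $\pi_{j-1}$ and a measure of mass at most $e_{j-1}$. By (8), the density of the first part with respect to $\pi_j$ has $L^2(\pi_j)$ norm at most $\sqrt2$. Consequently, if $|\phi|\le1$ and $\mathbb E_{\pi_j}\phi=0$, then

$$
|\mathbb E[Y\phi(w_j)]|\le e_{j-1}+2\omega. \tag{9}
$$

Taking $Y=1$ and $\phi$ a centered indicator gives $e_j\le2j\omega$. In particular, $e_T\le\varepsilon/10$.

The centered functions $\bar\Delta_j=\Delta_j-\mathbb E_{\pi_j}\Delta_j$ are bounded by $b=2M+3N\ell$. We use (9) for the cross terms and the bound on $e_j$ for the diagonal terms. In the setting of Theorem 1, this gives

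$$
\mathbb E\Big(\sum_{j<T}\bar\Delta_j(w_j)\Big)^2\le\sum_jv_j+O(T^3b^2\omega)\le\varepsilon^2/50 .
$$

By Chebyshev's inequality and (8), $|\hat A-A_T|\le0.6\varepsilon$ with probability at least $0.92$.

**Reweighting and approximation.** Before any step of block $j$, the law of the exact chain has a decomposition as above. One part has a density of $L^2(\pi_j)$ norm at most $\sqrt2$, and the other has mass at most $2T\omega$. Couple the exact and reweighted runs step by step. By Cauchy–Schwarz, Lemma 4 and Jensen's inequality over $S$, they ever disagree with probability at most

$$
T^\star\big(\sqrt{20\zeta}+2T\omega\big)\le\varepsilon/10 .
$$

The check on $|S|$ fails with probability at most $\varepsilon/100$.

There are $O(kT^\star)$ operations of the kinds in Proposition 1. Perform each to an accuracy that is a small constant multiple of $\varepsilon/(kT^\star)$. This adds at most $\varepsilon/10$ to the failure probability and at most $\varepsilon/10$ to the error in $\hat A$.

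Finally, $|A_T-\log Z|\le2/M$, and the $x$-marginal of $\pi_T$ is within total variation $1/M$ of $\pi$. Both accuracy claims follow.

**Cost.** Each step makes $k+1$ passes, and each value $U(w_j)$ needs one more. This is $O(J\ell^3)$ passes in total. We have $J=O(d\ell^2/\varepsilon^2)$ in Theorem 1 and $J=O(d\ell^2)$ in Theorem 2. By Proposition 1 and Lemma 4, the other calls number at most $n^{2/3}P$, for some $P=\mathrm{poly}(d,\ell,1/\varepsilon)$. The inequality $n^{2/3}P\le n+P^3$ completes the proof. ∎

### B.5 Proof of Theorem 3

Throughout, $c$ is taken sufficiently small. The condition $e^{-cd}\le c$ then forces $d$ to be large.

**The instances.** Let $Q$ and $\varphi$ be the standard Gaussian tail function and density. Define

$$
p=(\varepsilon/d)^9,\qquad Q(h)=p,\qquad b=h^2+1,\qquad \bar m=\frac d{1000\,b}.
$$

Then $h\ge1$, $b\le19\log(d/\varepsilon)\le d/1000$, and $\bar m\ge1$. Let

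$$
\lambda_0=\frac{\bar m-10\varepsilon}{np},\qquad\lambda_1=\frac{\bar m}{np}\le\frac12 .
$$

For $\lambda\in[\lambda_0,\lambda_1]$, declare each index *active* independently with probability $\lambda$. For an active index, draw $a_i\sim\mathcal N(0,I_d)$ and put $K_i=B\cap\{x:\langle a_i,x\rangle\le h\}$. For an inactive index, put $K_i=B$. The functions

$$
f_i(x)=\frac G4\operatorname{dist}(x,K_i)^2
$$

satisfy both assumptions and have Lipschitz gradients. Let $K_*=\bigcap_iK_i$ and $Y=\operatorname{vol}(K_*)/\operatorname{vol}(B)$.

**The mean volume depends on $\lambda$.** A uniform point of $B$ has norm $e^{-v/d}$, where $v$ is a standard exponential variable. An active index excludes it with probability $p(v)=Q(he^{v/d})$. Thus

$$
\mathbb E_\lambda Y=\int_0^\infty e^{-v}(1-\lambda p(v))^n\,dv .
$$

The function $y\varphi(y)$ decreases for $y\ge1$, and $h\varphi(h)\le bp$ by the Mills ratio bound. Hence $0\le-p'(v)\le bp/d$.

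The logarithmic derivative of the integrand in $v$ is at most $-1+2\bar mb/d\le-1/2$. Under the normalized integrand, $v$ therefore has mean at most $2$, and $p(v)$ has mean at least $p(1-2b/d)\ge p/2$. It follows that $-\partial_\lambda\log\mathbb E_\lambda Y\ge np/2$, and so

$$
\log\mathbb E_{\lambda_0}Y-\log\mathbb E_{\lambda_1}Y\ge5\varepsilon. \tag{10}
$$

**The volume is concentrated.** For $x,y\in B$ with directions $\hat x,\hat y$, let $p_{xy}$ be the probability that a standard Gaussian vector has inner product greater than $h$ with both $\hat x$ and $\hat y$. Inclusion–exclusion for each index gives

$$
\mathbb P(x,y\in K_*)\le\mathbb P(x\in K_*)\,\mathbb P(y\in K_*)\,e^{2n\lambda p_{xy}}.
$$

We always have $p_{xy}\le p$. If $\langle\hat x,\hat y\rangle\le1/8$, then $\|\hat x+\hat y\|\le3/2$. In that case, log-concavity of $Q$ gives $p_{xy}\le Q(4h/3)\le2p^{4/3}$.

For independent uniform points, $\langle\hat x,\hat y\rangle>1/8$ has probability at most $e^{-d/128}$, and the directions are independent of the norms. Therefore

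$$
\frac{\mathbb EY^2}{(\mathbb EY)^2}\le e^{4\bar mp^{1/3}}+e^{2\bar m-d/128}\le1+\frac{\varepsilon^2}{100}.
$$

By Chebyshev's inequality, $|\log Y-\log\mathbb EY|\le0.6\varepsilon$ with probability at least $0.96$.

**The normalizing constant is close to the volume.** The expected number of active indices is at most $(d/\varepsilon)^{10}$, and $\mathbb P(\|a_i\|>2\sqrt d)\le e^{-d/2}$. With probability at least $0.99$, every active index therefore has $\|a_i\|\le2\sqrt d$.

On this event, a point $x\in B$ on the boundary of $(1+u)K_*$, with $u>0$, is at distance at least $u/(2\sqrt d)$ from some $K_i$. Since $G\ge256d^3/\varepsilon^3$,

$$
F(x)\ge\frac{Gu^2}{16d}\ge\frac{4du}\varepsilon-\frac\varepsilon4 .
$$

Integrating over the dilates of $K_*$,

$$
1\le\frac Z{\operatorname{vol}K_*}\le e^{\varepsilon/4}\int_0^\infty\frac{4d}\varepsilon\,e^{-4du/\varepsilon}(1+u)^d\,du\le\frac{e^{\varepsilon/4}}{1-\varepsilon/4}\le e^{0.6\varepsilon}.
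$$

So with probability at least $2/3-0.05>0.61$, the algorithm's answer lies in the interval

$$
\log\big(\operatorname{vol}(B)\,\mathbb E_\lambda Y\big)+[-1.6\varepsilon,\,2.2\varepsilon].
$$

By (10), the intervals for $\lambda_0$ and $\lambda_1$ are disjoint. The laws of the transcript under these two values are thus at total variation distance at least $0.22$. By Pinsker's inequality, their KL divergence is at least $0.09$.

**Each call carries little information.** We strengthen the oracle. On query $(i,x)$, let $\bar x$ be the projection of $x$ onto $B$. If $i$ is active and $\langle a_i,\bar x\rangle>h$, the oracle reports a *hit* and reveals $a_i$. Otherwise it reports a *miss*.

After a miss, $\bar x$ is also the projection of $x$ onto $K_i$, so the true answer is known. After a hit, all of $f_i$ is known, and later calls to it carry no information.

Given the transcript, the components remain independent. Suppose that earlier misses at $i$ have excluded a set of vectors $a_i$ of Gaussian measure $r$. Suppose also that the new query tests a further set of measure $r'>0$; if $r'=0$, it carries no information. We have $r'\le p$, because $\|\bar x\|\le1$. The hit probability under $\lambda_j$ is

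$$
u_j=\frac{\lambda_jr'}{1-\lambda_jr},\qquad\text{so}\qquad u_0\le2\lambda_0p\le\frac12,\qquad 0\le\frac{u_1}{u_0}-1\le\frac{2(\lambda_1-\lambda_0)}{\lambda_0}.
$$

Given a hit, the law of $a_i$ does not depend on $j$. The conditional KL divergence of the answer is therefore at most

$$
\frac{(u_1-u_0)^2}{u_0(1-u_0)}\le\frac{16p(\lambda_1-\lambda_0)^2}{\lambda_0}\le\frac{3200\,\varepsilon^2}{n\bar m}.
$$

By the chain rule, the algorithm needs at least $0.09\,n\bar m/(3200\varepsilon^2)$ calls. Since $\bar m\ge d/(19000\log(d/\varepsilon))$, the theorem follows. ∎
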